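# UNIFORM CONVEXITY AND THE OPTIMAL RATE FOR MONOTONE VARIATIONAL INEQUALITIES IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

In this paper, we study how accurately a monotone variational inequality on the unit ball of an arbitrary infinite-dimensional real Banach space $E$ can be solved from $N$ evaluations of the operator in a bounded set. Let $p(E)$ be the infimum of those $p$ for which $E$ has an equivalent $p$-uniformly convex norm. For Lipschitz operators, we prove that the best worst-case dual gap of deterministic or randomized methods is $N^{-2/p(E)+o(1)}$. If the infimum is attained, a Bregman extragradient method is optimal up to a constant for every concave modulus of continuity. If $E$ is not superreflexive, no method improves on the order $(\ln N)^{-2}$ for Lipschitz operators, or on $(\ln N)^{-\nu}$ for $\nu$-Hölder operators with $0<\nu<1$. The last order is attained in spaces of continuous functions, for operators that are monotone and Hölder continuous on the whole space.

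Keywords: variational inequality, Bregman extragradient method, oracle complexity, uniform convexity, superreflexivity.

MSC2020: 47H05, 47J20, 46B03, 65K15, 68Q17.

## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$ and closed unit ball $C$. Let $A:E\to E^*$ be continuous and monotone. The variational inequality problem (VIP) asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$
By Minty's lemma, its solutions are the zeros in $C$ of the nonnegative dual gap
$$\operatorname{gap}(x)=\sup_{y\in C}\langle Ay,x-y\rangle.\tag{2}$$

Many algorithms for the VIP descend from the extragradient method of Korpelevich [13]. Nemirovski [16] and Nesterov [18] gave Bregman versions with gap $O(1/N)$ for Lipschitz operators and strongly convex kernels. Iusem and Nasri [10] studied the method in Banach spaces. Ceng, Yao and Yin [3] combined it with inertia and fixed point steps, for uniformly continuous pseudomonotone operators on $p$-uniformly convex and uniformly smooth spaces. In this literature, convexity of the norm or kernel is an assumption that makes the proof work. It is natural to ask whether a different method could dispense with it.

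The lower bounds for the VIP known to us concern particular norms. Ouyang and Xu [19] proved that the order $1/N$ is optimal in Euclidean spaces. Zhang et al. [24] treated higher-order oracles, and Loginov et al. [15] treated Euclidean Lipschitz operators on $\ell_1$-balls. For the related problem of smooth convex minimization, Guzmán and Nemirovski [7] obtained lower bounds in $\ell_p$ and Schatten norms. Srebro et al. [22] connected martingale type with the regret of online learning, where the answers need not come from one fixed operator.

In this paper, we show that uniform convexity determines the optimal exponent in every infinite-dimensional space $E$. Let $\mathcal E_N(E,\omega)$ be the best worst-case expected gap after $N$ evaluations in a bounded set, over monotone operators $A:E\to E^*$ with concave modulus of continuity $\omega$. We prove that
$$\lim_{N\to\infty}\frac{\ln\mathcal E_N(E,t^\nu)}{\ln N}=-\frac{1+\nu}{p(E)},\quad 0<\nu\le1.\tag{3}$$
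If $p=p(E)$ is attained, then $\mathcal E_N(E,\omega)$ has the exact order $N^{-1/p}\omega(N^{-1/p})$. Moreover, a rate $o((\ln N)^{-\nu})$ for $\nu$-Hölder operators, $0<\nu<1$, already forces an equivalent uniformly convex norm, and hence a polynomial rate. Here $o$ cannot be replaced by $O$.

These results do not follow by embedding hard $\ell_p$-problems. For example, if $E$ is the dual of James' nonreflexive space of type 2 [11], then $p(E)=\infty$, although $E^*$ does not contain the spaces $\ell_q^n$ uniformly for any $q<2$. Our proof has two parts. First, we measure how well a sequence of functionals can be hidden from an adaptive observer, and we compare the resulting index with $p(E)$. Second, we construct a monotone operator that reveals such functionals one at a time. In superreflexive spaces, its Lipschitz constant does not depend on their number.

## 2. Preliminaries

We write $r'$ for the conjugate exponent of $r$. A norm is $p$-uniformly convex, $2\le p<\infty$, if its modulus of convexity is at least $c\epsilon^p$ for some $c>0$. Put
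$$p(E)=\inf\{p: E\text{ has an equivalent }p\text{-uniformly convex norm}\},\qquad\inf\emptyset=\infty.$$
By [20], $p(E)<\infty$ if and only if $E$ is superreflexive.

**Lemma 2.1** ([23]). *Let $|\cdot|$ be an equivalent $p$-uniformly convex norm on $E$ and $f=|\cdot|^p/p$. There is $\tau>0$ such that $f(x)+f(y)-2f(\frac{x+y}2)\ge\tau\|x-y\|^p$ for all $x,y\in E$.*

In this setting, for $\zeta\in E^*$ let $\Pi\zeta$ be the minimizer of $f-\zeta$ on $C$, and put
$$V(u,\zeta)=f(u)-f(\Pi\zeta)-\langle\zeta,u-\Pi\zeta\rangle.$$
The function $V(\cdot,\zeta)$ is nonnegative on $C$, vanishes at $\Pi\zeta$ and differs from $f$ by an affine function. Hence
$$V(u,\zeta)\ge\tau\|u-\Pi\zeta\|^p,\quad\forall u\in C.\tag{4}$$
Direct expansion gives the three point identity
$$\langle\zeta-\tilde\zeta,\Pi\tilde\zeta-u\rangle=V(u,\zeta)-V(u,\tilde\zeta)-V(\Pi\tilde\zeta,\zeta).\tag{5}$$

**Lemma 2.2** ([20, Section 3]). *Let $1<r\le2$. Suppose that, for some $c$, all $E^*$-valued martingale difference sequences on finite probability spaces satisfy*
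$$\|d_1+\dots+d_m\|_{L_2}\le c\,m^{1/r}\max_i\|d_i\|_{L_\infty},\quad\forall m\ge1.$$
*Then $E^*$ has an equivalent $s$-uniformly smooth norm for each $s\in(1,r)$. By duality, $p(E)\le r'$.*

**Lemma 2.3** ([5]). *If $X$ is an infinite-dimensional Banach space, $D\ge1$ and $0<\epsilon<1$, there are $f_1,\dots,f_D\in X$ with $(1-\epsilon)\|h\|_2\le\|\sum_ih_if_i\|\le\|h\|_2$ for all $h\in\mathbb R^D$.*

**Lemma 2.4** ([9]). *A variational inequality with a continuous operator on a nonempty compact convex subset of $\mathbb R^n$ has a solution.*

**Lemma 2.5** ([1]). *If $\psi$ is a real polynomial of degree at most $J$ in independent symmetric signs, then $\mathbb E\psi^4\le9^J(\mathbb E\psi^2)^2$.*

## 3. Main results

Throughout this section we use the following conditions.

(C1): $E$ is an infinite-dimensional real Banach space and $C$ is its closed unit ball.

(C2): $\omega:[0,\infty)\to[0,\infty)$ is continuous, concave and nondecreasing, with $\omega(0)=0<\omega(1)$.

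(C3): $A:E\to E^*$ is monotone and $\|Ax-Ay\|\le\omega(\|x-y\|)$ for all $x,y\in E$.

We shall often use two consequences of these conditions:
$$\min\{1,\lambda\}\,\omega(t)\le\omega(\lambda t)\le\max\{1,\lambda\}\,\omega(t),\quad\lambda,t\ge0,\tag{6}$$
$$\operatorname{gap}\Big(\frac1m\sum_{k=1}^mx_k\Big)\le\sup_{u\in C}\frac1m\sum_{k=1}^m\langle Ax_k,x_k-u\rangle.\tag{7}$$

An *$N$-step method* knows $E$ and $\omega$. It evaluates $A$ at points $x_1,\dots,x_N\in rC$, where $r\ge1$ depends only on the method, and returns $x_{N+1}\in C$. Each point is an arbitrary function of the values received earlier. In a randomized method, each point is a measurable function of these values and of a random seed. Define
$$\mathcal E_N(E,\omega)=\inf_{\text{methods}}\ \sup_{A\text{ satisfying (C3)}}\mathbb E\operatorname{gap}(x_{N+1}).$$
Our lower bounds allow randomization, and our upper bounds use deterministic methods. Returning an almost minimizer of the functional $A0$ on $C$ shows that
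$$\mathcal E_N(E,\omega)\le2\omega(1).\tag{8}$$

We begin with the upper bound. The algorithm is the dual form [18] of the Bregman extragradient method, and its analysis is the standard one of [16, 18]. No smoothness of $E$ is needed.

**Algorithm 3.1.** *In the setting of Lemma 2.1, fix $m\ge1$ and put $t_0=m^{-1/p}$, $\lambda=\tau t_0^{p-1}/\omega(t_0)$ and $\zeta_1=0$. For $k=1,\dots,m$:*

Step 1. *Compute $x_k=\Pi\zeta_k$ and $y_k=\Pi(\zeta_k-\lambda Ax_k)$.*

Step 2. *Compute $\zeta_{k+1}=\zeta_k-\lambda Ay_k$.*

*Return $\bar y=\frac1m\sum_ky_k$.*

**Lemma 3.1.** *Algorithm 3.1 satisfies $\operatorname{gap}(\bar y)\le(1+\tau^{-1}\sup_Cf)\,t_0\,\omega(t_0)$. Hence, if $E$ has an equivalent $p$-uniformly convex norm, then $\mathcal E_N(E,\omega)\le cN^{-1/p}\omega(N^{-1/p})$ for $N\ge2$, with $c$ independent of $N$ and $\omega$.*

*Proof.* Put $x_{m+1}=\Pi\zeta_{m+1}$. Fix $u\in C$ and let $t=\max\{\|y_k-x_k\|,\|x_{k+1}-y_k\|\}$. Apply (5) to the triples $(\zeta,\tilde\zeta,u)=(\zeta_k,\zeta_{k+1},u)$ and $(\zeta_k,\zeta_k-\lambda Ax_k,x_{k+1})$. Adding the results and using (4), we get
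$$\lambda\langle Ay_k,y_k-u\rangle\le V(u,\zeta_k)-V(u,\zeta_{k+1})+\lambda t\omega(t)-\tau t^p.$$
If $t\ge t_0$, then (6) gives $\lambda t\omega(t)\le\tau t_0^{p-2}t^2\le\tau t^p$. If $t\le t_0$, then $\lambda t\omega(t)\le\tau/m$. Summation and (7) yield $\lambda m\operatorname{gap}(\bar y)\le\sup_Cf+\tau$, which is the first claim. For the second, take $m=\lfloor N/2\rfloor$. □

We next introduce the index used in the lower bound. A *test seminorm* on $E^*$ is a function
$$s(g)=\Big(\int_C\langle g,x\rangle^2\,d\mu(x)\Big)^{1/2},$$
where $\mu$ is a Borel probability measure on $C$. It is Hilbertian, and $s(g)\le\|g\|$.

A *strategy* of length $n$ consists of a tolerance $\eta>0$ and of rules which, for $k=1,\dots,n$, assign a test seminorm $s_k$ to each history $(g_1,\dots,g_{k-1})$. A sequence $g=(g_1,\dots,g_n)$ in the unit ball of $E^*$ *obeys* the strategy if $s_k(g_k)\le\eta$ for all $k$. The strategy *forces* a property if every obeying sequence has it.

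Any $M$ strategies can be *merged* into one that forces obedience to all of them: average the squared seminorms and divide the least tolerance by $\sqrt M$. Put
$$\operatorname{sep}(g)=\operatorname{dist}(0,\operatorname{conv}\{g_1,\dots,g_n\}),\qquad\delta(n)=\inf_{\text{strategies}}\ \sup_{g\text{ obeying}}\operatorname{sep}(g).$$
Clearly $\delta$ is nonincreasing and $\delta\le1$. The blocking argument and the upper estimate below are modelled on arguments for the Szlenk index [12, 14]. The difference is that our tolerance is fixed in advance, so that $\delta$ also detects finite-dimensional structure.

**Lemma 3.2.** *We have $\delta(n)\ge n^{-1/2}$ and $\delta(mn)\le\delta(m)\delta(n)$.*

*Proof.* Given a strategy with tolerance $\eta$, take $f_1,\dots,f_D\in E^*$ from Lemma 2.3 with $D\ge n+\eta^{-2}$. Every test seminorm satisfies $\sum_is(f_i)^2\le1$. So at each step some unused $f_i$ has $s_k(f_i)\le\eta$. The resulting sequence has $\operatorname{sep}(g)\ge(1-\epsilon)n^{-1/2}$, which proves the first claim.

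Let $a>\delta(m)$ and $b>\delta(n)$. Choose a strategy $\Sigma$ of length $m$ forcing $\operatorname{sep}<a$, and a strategy $\bar\Sigma$ of length $n$ and tolerance $\bar\eta$ forcing $\operatorname{sep}<b$. Divide $mn$ steps into $n$ consecutive blocks, and require each block to obey $\Sigma$. Then block $j$ has a convex combination $a\bar g_j$ with $\|\bar g_j\|\le1$, which we select by a fixed rule.

Throughout block $j$, require also that $\bar s_j(g_k)\le a\bar\eta$, where $\bar s_j$ is the seminorm assigned by $\bar\Sigma$ to $(\bar g_1,\dots,\bar g_{j-1})$. Merge these requirements. Then $(\bar g_j)$ obeys $\bar\Sigma$, and so $\operatorname{sep}(g)\le a\operatorname{sep}(\bar g)<ab$. □

By Lemma 3.2,
$$\alpha:=\sup_{n\ge2}\frac{-\ln\delta(n)}{\ln n}\in[0,\tfrac12],\qquad\delta(n)\ge n^{-\alpha}\quad\forall n\ge2.\tag{9}$$

**Lemma 3.3.** *Suppose that $\alpha>0$ and $1<q<1/(1-\alpha)$. There is $K\ge2$ such that, for every $n$, some strategy of length $n$ forces*
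$$\|(\langle g_k,x\rangle)_k\|_{q'}\le K\|x\|,\qquad\Big\|\sum_kh_kg_k\Big\|\le K\|h\|_q,\quad\forall x\in E,\ h\in\mathbb R^n.\tag{10}$$
*Moreover, $p(E)\le1/\alpha$.*

*Proof.* Choose $\beta\in(1/q',\alpha)$ and $n_0\ge2$ with $\delta(n_0)<n_0^{-\beta}$. Lemma 3.2 and the monotonicity of $\delta$ give $\delta(j)<(n_0/j)^\beta$ for all $j$. For every nonempty $S\subset\{1,\dots,n\}$, take a strategy forcing $\operatorname{sep}((g_k)_{k\in S})<(n_0/|S|)^\beta$, with the zero seminorm at the steps outside $S$. Merge all these strategies.

If $g$ obeys the result and $x\in C$, then the $j$-th largest of the numbers $\langle g_k,x\rangle$ is at most $(n_0/j)^\beta$. The same holds for $-x$. Hence
$$\sum_k|\langle g_k,x\rangle|^{q'}\le2\sum_{j\ge1}(n_0/j)^{\beta q'}<\infty.$$
This proves the first inequality in (10). The second is its dual.

Let $\gamma(m)$ be the least constant such that
$$\Big\|\sum_{i\le m}d_i\Big\|_{L_2}\le\gamma(m)\Big(\sum_{i\le m}\mathbb E\|d_i\|^2\Big)^{1/2}$$
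for all $E^*$-valued martingale difference sequences on finite probability spaces. Then $\gamma$ is nondecreasing and $\gamma(1)=1$. Take such a sequence of length $nm$, and let $D_1,\dots,D_n$ be its consecutive block sums of length $m$.

We run the strategy just constructed, with tolerance $\eta$, along each sample path. Put $g_k=D_k/\|D_k\|$ if $D_k\ne0$ and $s_k(D_k)\le\eta\|D_k\|$, and put $g_k=0$ otherwise. This sequence obeys the strategy. When $g_k=0$, we have $\|D_k\|\le s_k(D_k)/\eta$. Since $q<2$, (10) gives
$$\Big\|\sum_kD_k\Big\|\le Kn^{1/q-1/2}\Big(\sum_k\|D_k\|^2\Big)^{1/2}+\frac{\sqrt n}\eta\Big(\sum_ks_k(D_k)^2\Big)^{1/2}.$$
The Hilbertian seminorm $s_k$ is determined before block $k$ begins. By orthogonality of martingale differences,
$$\mathbb Es_k(D_k)^2=\sum_{i\in\text{block }k}\mathbb Es_k(d_i)^2\le\sum_{i\in\text{block }k}\mathbb E\|d_i\|^2.$$
Consequently,
$$\gamma(nm)\le Kn^{1/q-1/2}\gamma(m)+\sqrt n/\eta,$$
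where $\eta$ does not depend on $m$. Iteration yields $\gamma(n^j)\le(1+\sqrt n/\eta)(Kn^{1/q-1/2})^j$.

Given $r\in(1,q)$, fix $n$ so large that $Kn^{1/q}\le n^{1/r}$. Then $\gamma(m)=O(m^{1/r-1/2})$, and Lemma 2.2 gives $p(E)\le r'$. Now let $r\uparrow q$ and $q\uparrow1/(1-\alpha)$. □

We turn to the construction of the hard operators. Let $n\ge2$, let $e_1,\dots,e_n$ be the standard basis of $\mathbb R^n$, and put $\Delta_k=\operatorname{conv}\{e_1,\dots,e_k\}$. A continuous strictly monotone map $B:\Delta_n\to\mathbb R^n$ is called a *chain* if
$$B_i(\rho)\ge B_k(\rho)\quad(\rho\in\Delta_k,\ i>k),\qquad B_n(e_n)-B_k(e_n)\le3\quad(k<n).\tag{11}$$
For $\xi\in\mathbb R^n$, Lemma 2.4 and strict monotonicity give a unique $\rho=\sigma^k(\xi)\in\Delta_k$ such that
$$\langle B\rho-\xi,\tilde\rho-\rho\rangle\ge0,\quad\forall\tilde\rho\in\Delta_k.\tag{12}$$
It is a continuous function of $\xi_1,\dots,\xi_k$ alone. Write $\sigma=\sigma^n$. Adding two instances of (12) shows that, for $\rho=\sigma(\xi)$ and $\tilde\rho=\sigma(\tilde\xi)$,
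$$\langle\xi-\tilde\xi,\rho-\tilde\rho\rangle\ge\langle B\rho-B\tilde\rho,\rho-\tilde\rho\rangle\ge0.\tag{13}$$

**Lemma 3.4.** *Let $B$ be a chain. (i) If $\xi_i\le\xi_k$ for all $i>k$, then $\sigma(\xi)=\sigma^k(\xi)$. (ii) If $\xi_k\le\xi_n-3$ for all $k<n$, then $\sigma(\xi)=e_n$.*

*Proof.* Condition (12) says that $\rho$ is supported on indices that minimize $B_i(\rho)-\xi_i$ over $i\le k$. In case (i), the first part of (11) shows that, for $\rho=\sigma^k(\xi)$, no index $i>k$ gives a smaller value than the index $k$. In case (ii), the second part shows that $n$ is a minimizing index for $\rho=e_n$. □

The next lemma is the main construction. Its building blocks are the monotone operators associated with convex-concave functions [21]. The variable weights $b_k$ make the constant independent of $n$, and the term $Q$ restores (11).

**Lemma 3.5.** *For each $q\in(1,2)$ there is $L$, depending only on $q$, such that for every $n\ge2$ some chain satisfies $\|\sigma(\xi)-\sigma(\tilde\xi)\|_q\le L\|\xi-\tilde\xi\|_{q'}$.*

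*Proof.* Put $\kappa=(2-q)/q\in(0,1)$ and $\varepsilon=\kappa(q-1)^2/4$. For $\rho\in(0,\infty)^n$ define
$$T_k=\sum_{j\ge k}\rho_j,\quad a_k=\Big(\frac{\rho_k}{T_k}\Big)^q,\quad b_k=1+\varepsilon\sum_{l\le k}a_l,\quad\varphi_j=\sum_{l\le j}\frac{\rho_l^q}{(\rho_l+\dots+\rho_j)^{q-1}},$$
and
$$\begin{aligned}P_k&=b_k\rho_k^{q-1}T_k^{2-q}-\kappa\sum_{l\le k}b_l\rho_l^qT_l^{1-q},\\ Q_k&=\sum_{j\ge k}\rho_j\,\partial_k\varphi_j-\varphi_k,\qquad G_k=\sum_{l<k}\rho_l-\sum_{l>k}\rho_l.\end{aligned}\tag{14}$$
We show that $B=P+\frac\varepsilon{q-1}Q+2G$ has the required properties.

*Continuity.* For $k\le j$,
$$\partial_k\varphi_j=q\Big(\frac{\rho_k}{\rho_k+\dots+\rho_j}\Big)^{q-1}-(q-1)\sum_{l\le k}\Big(\frac{\rho_l}{\rho_l+\dots+\rho_j}\Big)^q.\tag{15}$$
This expression is bounded, and it is continuous wherever $\rho_j>0$. The terms of $P$ with index $l$ are continuous wherever $T_l>0$ and are at most $(1+n)T_l$. The $l$-th term of $\varphi_j$ is at most $\rho_l$. Hence $B$ extends continuously to $\Delta_n$, each of these terms of $B$ being zero when $\rho_j$, $T_l$ or $\rho_l$, respectively, vanishes.

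*Property (11).* Let $\rho\in\Delta_k$ and $i>k$. If $\rho_k=0$, then $B_i=B_k$. Otherwise $\varphi_i=\varphi_k$ and (15) give
$$P_k-P_i=b_k\rho_k,\qquad Q_k-Q_i=\rho_k\Big(q-(q-1)\sum_{l\le k}a_l\Big),\qquad G_k-G_i=-\rho_k.$$
Therefore $B_k-B_i=\rho_k(\frac{\varepsilon q}{q-1}-1)\le0$.

At $\rho=e_n$ we have $Q=0$. Also $P_k=0$ and $G_k=-1$ for $k<n$, while $P_n=(1+\varepsilon)(1-\kappa)\le1$ and $G_n=0$. Thus (11) holds.

*Strong monotonicity.* Fix $\rho\in(0,\infty)^n$ and $h\in\mathbb R^n$. The map $G$ is linear and skew. Each $\varphi_j$ is convex, because $(s,t)\mapsto s^qt^{1-q}$ is convex. Differentiating $\langle Q,h\rangle=\sum_j(\rho_j\langle\nabla\varphi_j,h\rangle-\varphi_jh_j)$ in the direction $h$ gives
$$\langle Q'h,h\rangle=\sum_j\rho_j\langle\nabla^2\varphi_jh,h\rangle\ge0.$$
To treat $P$, put
$$u_k=\frac{h_k}{\rho_k},\quad v_k=\frac1{T_k}\sum_{j\ge k}h_j,\quad w_k=(u_k^2+\kappa v_k^2)^{1/2},\quad m_k=\rho_k^qT_k^{2-q}=a_kT_k^2.$$
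Then $\langle P,h\rangle=\sum_kb_km_k(u_k-\kappa v_k)$. In the direction $h$, the derivatives of $m_ku_k$, $m_kv_k$ and $a_k$ are, respectively,
$$m_ku_k\big((q-1)u_k+(2-q)v_k\big),\qquad m_kv_k\big(qu_k-(q-1)v_k\big),\qquad qa_k(u_k-v_k).$$
Since $\kappa q=2-q$, we obtain
$$\langle P'h,h\rangle=(q-1)\sum_kb_km_kw_k^2+\varepsilon q\sum_{l\le k}a_lm_k(u_l-v_l)(u_k-\kappa v_k).\tag{16}$$
By the Cauchy–Schwarz inequality, the identity $q(1+\kappa)=2$ and the choice of $\varepsilon$,
$$\varepsilon q\,|u_l-v_l|\,|u_k-\kappa v_k|\le\frac{2\varepsilon}{\sqrt\kappa}w_lw_k\le\frac{q-1}2(\varepsilon w_k^2+w_l^2).$$
Moreover, $m_k\le\rho_kT_k$ implies $a_l\sum_{k\ge l}m_k\le a_lT_l^2=m_l$. Hence the last term of (16) has absolute value at most
$$\frac{q-1}2\Big(\sum_k(b_k-1)m_kw_k^2+\sum_lm_lw_l^2\Big)=\frac{q-1}2\sum_kb_km_kw_k^2.$$
As $m_ku_k^2=a_k^{-\kappa}h_k^2$, it follows that
$$\langle B'h,h\rangle\ge\frac{q-1}2\sum_kb_ka_k^{-\kappa}h_k^2.$$
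Hölder's inequality gives
$$\|h\|_q^2\le\Big(\sum_kb_ka_k^{-\kappa}h_k^2\Big)\Big(\sum_ka_kb_k^{-1/\kappa}\Big)^\kappa.$$
With $b_0=1$, the last sum equals
$$\frac1\varepsilon\sum_k(b_k-b_{k-1})b_k^{-1/\kappa}\le\frac1\varepsilon\int_1^\infty b^{-1/\kappa}\,db=\frac\kappa{\varepsilon(1-\kappa)}.$$
Thus $\langle B'h,h\rangle\ge\|h\|_q^2/L$, where $L$ depends only on $q$. Integration along segments and continuity give $\langle B\rho-B\tilde\rho,\rho-\tilde\rho\rangle\ge\|\rho-\tilde\rho\|_q^2/L$ on $\Delta_n$. The claim follows from (13). □

**Lemma 3.6.** *Let $n\ge2$ and $\Lambda=2+\ln n$. There is a chain such that*
$$\|\sigma(\xi)-\sigma(\tilde\xi)\|_1\le L\Lambda^2\|\xi-\tilde\xi\|_\infty,\qquad\|\sigma(\xi)-\sigma(\tilde\xi)\|_1\le L_\nu(\Lambda\|\xi-\tilde\xi\|_\infty)^\nu$$
*for all $0<\nu<1$, where $L$ is absolute and $L_\nu$ depends only on $\nu$.*

*Proof.* Take $q=1+1/\Lambda$. Define $P$ and $G$ by (14), now with $b_k=1$ and $T_k=\frac1n+\sum_{j\ge k}\rho_j$. Put $B_k=P_k+G_k+k/n$. For $\rho\in\Delta_k$ and $i>k$,
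$$B_i-B_k\ge-\rho_k^{q-1}(\rho_k+\tfrac1n)^{2-q}+\rho_k+\tfrac1n\ge0.$$
Also $B_n(e_n)-B_k(e_n)\le(1+\frac1n)+1+\frac{n-k}n\le3$. So (11) holds. Formula (16) remains valid with $\varepsilon=0$, whence
$$\langle B'h,h\rangle\ge\Lambda^{-1}\sum_k(T_k/\rho_k)^{2-q}h_k^2.$$

We have $t^{2-q}\le e(t+1/n)$ on $[0,1]$, and $\rho_k/T_k\le\ln(T_k/T_{k+1})$ for $k<n$. Since $T_1\le2$ on $\Delta_n$, the Cauchy–Schwarz inequality gives, for every $j$,
$$\Big(\sum_{k\le j}|h_k|\Big)^2\le e\Lambda\Big(2+\ln\frac2{T_j}\Big)\langle B'h,h\rangle.$$
Let $\rho\ne\tilde\rho$ be relatively interior points of $\Delta_n$, and put $h=\tilde\rho-\rho$ and $d=\|h\|_1$. Choose $j$ so that both $\sum_{k\le j}|h_k|$ and $\sum_{k\ge j}|h_k|$ are at least $d/2$. For $t\in[\frac14,\frac34]$, the $k$-th coordinate of $\rho+th$ is at least $|h_k|/4$, so $T_j\ge\frac1n+\frac d8$ at this point. Integration yields
$$d^2\le8e\Lambda\Big(2+\ln\frac2{1/n+d/8}\Big)\langle B\tilde\rho-B\rho,h\rangle.$$
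By continuity this holds throughout $\Delta_n$, so $B$ is a chain. By (13), a nonzero $d=\|\sigma(\xi)-\sigma(\tilde\xi)\|_1$ satisfies
$$d\le8e\Lambda\big(2+\min\{\ln(2n),\ln(16/d)\}\big)\|\xi-\tilde\xi\|_\infty.$$
Both claims follow, the second because $d^{1/\nu-1}(2+\ln(16/d))$ is bounded on $(0,2]$. □

We can now prove the lower bound. The device of revealing one functional per evaluation goes back to Nemirovski and Yudin [17]; see also [2, 7].

**Theorem 3.1.** *Assume (C1) and (C2), and let $N\ge2$.*

*(i) If $p=p(E)<\infty$, there is $c_E>0$, depending only on $E$, such that*
$$\mathcal E_N(E,\omega)\ge c_E\,N^{-1/p}\,\omega(N^{-1/p}).$$

*(ii) If $p(E)=\infty$, then*
$$\mathcal E_N(E,\omega)\ge c\,\omega\big((\ln N)^{-2}\big),\qquad\mathcal E_N(E,t^\nu)\ge c_\nu(\ln N)^{-\nu}\quad(0<\nu<1),$$
*where $c>0$ is absolute and $c_\nu>0$ depends only on $\nu$.*

*Proof.* Put $n=N+1$ and $R=10n^\alpha$. If $\alpha>0$, fix $q$ and $K$ as in Lemma 3.3 and use the chain of Lemma 3.5. If $\alpha=0$, use the chain of Lemma 3.6. Let $\theta>0$ be a number, specified below, that depends only on $E$, $N$ and $\omega$. For functionals $g_1,\dots,g_n$, define
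$$\xi_k(x)=R\langle g_k,x\rangle-\frac kn,\qquad A^jx=\theta\sum_{k\le j}\sigma^j_k(\xi(x))\,g_k,\qquad A=A^n.\tag{17}$$
The operator $A^j$ depends only on $g_1,\dots,g_j$. By (13), $A$ is monotone.

*Choice of the functionals.* Fix an $N$-step method with queries in $rC$. We turn it into a strategy. Given $g_1,\dots,g_{k-1}$, simulate the method, answering its $j$-th query $x_j$ by $A^jx_j$ for $j<k$. This defines random points $x_1,\dots,x_k$. Take
$$s_k(g)^2=\frac1{kr^2}\sum_{j\le k}\mathbb E\langle g,x_j\rangle^2,\qquad\eta=\frac1{3n^2Rr}.$$
If $\alpha>0$, merge this strategy with the one from Lemma 3.3.

By (9), there is an obeying sequence with $\operatorname{sep}(g)>5/R$. This sequence does not depend on the random seed. By Chebyshev's inequality, the event
$$R|\langle g_k,x_j\rangle|\le\frac1{2n},\quad1\le j\le k\le n,\tag{18}$$
fails with probability at most $4n^4R^2r^2\eta^2<1/2$.

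Weak* separation of $\operatorname{conv}\{g_k\}$ from the ball of radius $5/R$ gives $y\in C$ with $R\langle g_k,y\rangle\le-5$ for all $k$. Multiply $g_n$ by a factor in $(0,1)$ so that $R\langle g_n,y\rangle=-1$. This does not change the simulation. It preserves (18), and also (10) when $\alpha>0$.

*The gap.* On the event (18), we have $\xi_i(x_j)\le\xi_j(x_j)$ for $i>j$. Lemma 3.4(i) gives $Ax_j=A^jx_j$, so the simulation is the true run of the method on $A$.

Furthermore, $\xi_n(y)=-2$ and $\xi_k(y)\le-5$ for $k<n$. Hence $Ay=\theta g_n$ by Lemma 3.4(ii). On the event (18), therefore,
$$\operatorname{gap}(x_n)\ge\theta\langle g_n,x_n-y\rangle\ge\frac\theta{2R}.$$
Since the gap is nonnegative on $C$, we conclude that
$$\mathcal E_N(E,\omega)\ge\frac\theta{4R},\tag{19}$$
provided that the choice of $\theta$ guarantees (C3).

*The case $\alpha>0$.* By (10) and Lemma 3.5,
$$\|Ax-A\tilde x\|\le\theta\min\{2,\ K^2LR\|x-\tilde x\|\}.$$
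By (6), condition (C3) holds for $\theta=\omega(1/R)/\max\{2,K^2L\}$. Lemma 3.3 shows that $p(E)<\infty$ and $1/R\ge\frac1{20}N^{-1/p(E)}$. Thus (19) gives the estimate in (i).

*The case $\alpha=0$.* Now $R=10$, and Lemma 3.6 gives
$$\|Ax-A\tilde x\|\le\theta\min\{2,\ 10L\Lambda^2\|x-\tilde x\|,\ L_\nu(10\Lambda\|x-\tilde x\|)^\nu\}.$$
We may take $\theta=\omega(\Lambda^{-2})/\max\{2,10L\}$ in general, and $\theta=(10\Lambda)^{-\nu}/L_\nu$ when $\omega(t)=t^\nu$. Since $\Lambda\le5\ln N$, (19) gives the estimates in (ii). For $\omega(t)=t$, they are incompatible with Lemma 3.1 unless $p(E)=\infty$.

Hence the two cases correspond exactly to $p(E)<\infty$ and $p(E)=\infty$. □

**Corollary 3.1.** *Assume (C1).*

*(i) Formula (3) holds for every $0<\nu\le1$.*

*(ii) If $E$ has an equivalent $p$-uniformly convex norm with $p=p(E)$, then $\mathcal E_N(E,\omega)\asymp N^{-1/p}\omega(N^{-1/p})$ for every $\omega$ satisfying (C2). The constants depend only on $E$, and Algorithm 3.1 attains this order.*

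*(iii) For each $0<\nu<1$,*
$$E\text{ is superreflexive}\iff\liminf_{N\to\infty}(\ln N)^2\mathcal E_N(E,t)=0\iff\liminf_{N\to\infty}(\ln N)^\nu\mathcal E_N(E,t^\nu)=0.$$

*Proof.* Combine Theorem 3.1 with Lemma 3.1, which applies to every $p>p(E)$, and also to $p=p(E)$ in part (ii). When $p(E)=\infty$, use (8) as the upper bound. □

**Remark 3.1.** The operators (17) are weak-to-norm continuous. Hence they satisfy the continuity, pseudomonotonicity and lower semicontinuity assumptions of [3], and the lower bounds remain valid for that class with the same modulus. Our upper bounds use monotonicity.

It remains to show that the Hölder threshold in Corollary 3.1(iii) is sharp. Let $E=\mathcal C(\Omega)$, where $\Omega$ is an infinite compact Hausdorff space. This includes $\ell_\infty$ and $L_\infty[0,1]$. We identify finitely many elements of $E^*$ with their densities with respect to a common measure, and operate on them pointwise. The next lemma was suggested by Hájek's theorem on smooth functions on $c_0$ [8].

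**Lemma 3.7.** *Let $E=\mathcal C(\Omega)$ and assume (C2) and (C3). Let $J\ge1$ and $m\ge72^J$ be integers. Let $x_1,\dots,x_m\in C$ have mean $\bar x$, and put $g_j=Ax_j-A0$. Then, with an absolute constant $c_0$,*
$$\frac{24}m\big\|\max_j|g_j|\big\|\le\frac1m\sum_j\langle g_j,x_j-\bar x\rangle+c_0\,\omega(1/J).$$

*Proof.* We may assume that $A0=0$. By the Riesz–Kantorovich formulas, the left side is the supremum of $\frac1m\sum_j\langle g_j,z_j\rangle$ over $z_j\in E$ with $\sum_j|z_j|\le24$. Fix such $z_j$. Take independent symmetric signs $\epsilon_{ji}$, $j\le m$, $i\le J$, and put
$$Z_i=\sum_j\epsilon_{ji}z_j,\quad y=\frac1J\sum_iZ_i,\quad F=A(\bar x+y),\quad W_j=\prod_i(1+\epsilon_{ji}),\quad W=\frac1m\sum_jW_j.$$
The variables $W_j$ are independent and nonnegative, with $\mathbb EW_j=1$, $\mathbb EW_j^2=2^J$ and $\mathbb E(W_jy)=z_j$. Multiply the inequality $\langle F-g_j,\bar x+y-x_j\rangle\ge0$ by $W_j/m$, sum over $j$ and take expectations. This gives
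$$\frac1m\sum_j\langle g_j,\bar x+z_j-x_j\rangle\le\mathbb E\langle F,y\rangle+\mathbb E\big[(W-1)\langle F,y\rangle\big]+\mathbb E\langle F,U\rangle,\tag{20}$$
where $U=\frac1m\sum_jW_j(\bar x-x_j)=\frac1m\sum_j(W_j-1)(\bar x-x_j)$.

By symmetry and independence,
$$\mathbb E\langle F,y\rangle=\mathbb E\langle F-A(\bar x+y-Z_1/J),Z_1\rangle\le24\,\omega(24/J).$$
Since $\|F\|\le\omega(25)$ and $\|W-1\|_{L_2}\le6^{-J}$, the second term on the right of (20) is at most $24\cdot6^{-J}\omega(25)$.

For the third term, fix a point of $\Omega$. At this point, $\|U\|_{L_2}\le2\cdot6^{-J}$. Also $|U|\le2W$, so that $|U|\le\min\{|U|,2\}+2|W-1|$. Write $\psi=|F|^{1/2}=\psi_0+\psi_1$, where $\psi_0$ is the part of the Walsh expansion of degree at most $J$. By Lemma 2.5,
$$\mathbb E\big[\psi^2\min\{|U|,2\}\big]\le2\mathbb E\big[\psi_0^2|U|\big]+4\mathbb E\psi_1^2\le4\cdot2^{-J}\,\mathbb E|F|+4\mathbb E\psi_1^2.$$

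Independently in each row $j$, resample one uniformly chosen sign, and denote the resulting variables by $\tilde y,\tilde F,\tilde\psi$. A Walsh character involving $k_j$ signs from row $j$ has correlation $\prod_j(1-k_j/J)$ with its resampled copy. This is at most $1/2$ when $\sum_jk_j>J$. Distinct characters remain uncorrelated. Hence
$$\mathbb E\psi_1^2\le\mathbb E(\psi-\tilde\psi)^2\le\mathbb E|F-\tilde F|.$$
Now integrate over $\Omega$. Since $\|y-\tilde y\|\le48/J$, we obtain
$$\mathbb E\langle F,U\rangle\le(4\cdot2^{-J}+2\cdot6^{-J})\,\omega(25)+4\,\omega(48/J).$$
By (6), each of the three bounds is at most an absolute multiple of $\omega(1/J)$. □

The method in the next proof is diagonal AdaGrad [4], and the estimate (21) is its usual regret bound. Ene et al. [6] analyzed related methods for VIPs under a weighted Euclidean Lipschitz condition. Lemma 3.7 lets us use continuity in the supremum norm instead.

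**Theorem 3.2.** *Let $\Omega$ be an infinite compact Hausdorff space and assume (C2). Then $\mathcal E_N(\mathcal C(\Omega),\omega)\le c\,\omega(1/\ln N)$ for $N\ge2$, with an absolute constant $c$. In particular, $\mathcal E_N(\mathcal C(\Omega),t^\nu)\asymp(\ln N)^{-\nu}$ for $0<\nu<1$.*

*Proof.* Put $m=\lfloor\sqrt{N-1}\rfloor$, $n=m^2$ and $J=\lfloor\log_{72}m\rfloor$. By (6) and (8), we may assume that $J\ge1$. Fix $\eta>0$. Evaluate $A0$ and choose $x_1\in C$ minimizing this functional up to $\eta$. For $k=1,\dots,n$, put
$$g_k=Ax_k-A0,\qquad H_k=\Big(\sum_{l\le k}g_l^2\Big)^{1/2},\qquad H_0=0,$$
and choose $x_{k+1}\in C$ such that
$$\langle Ax_k+(x_{k+1}-x_k)H_k,\ x_{k+1}-u\rangle\le\eta,\quad\forall u\in C.$$
Any sufficiently accurate minimizer of $\langle Ax_k,x\rangle+\frac12\langle H_k,(x-x_k)^2\rangle$ on $C$ has this property. The method uses $n+1\le N$ evaluations and returns $\bar x=\frac1n\sum_{k\le n}x_k$.

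Since $g_k^2\le2H_k(H_k-H_{k-1})$, we have $g_kv\le\frac12H_kv^2+H_k-H_{k-1}$ pointwise for all $v$. Taking $v=x_k-x_{k+1}$ gives
$$\begin{aligned}\langle Ax_k,x_k-u\rangle\le{}&\tfrac12\langle H_k,(u-x_k)^2-(u-x_{k+1})^2\rangle+\|H_k\|-\|H_{k-1}\|\\&+\langle A0,x_k-x_{k+1}\rangle+\eta.\end{aligned}$$
Put $\Gamma=\|H_n\|/n$. Summing by parts and using $(u-x_k)^2\le4$, we get
$$\frac1n\sum_k\langle Ax_k,x_k-u\rangle\le3\Gamma+2\eta,\quad\forall u\in C.\tag{21}$$
In particular, $D:=\frac1n\sum_k\langle g_k,x_k-\bar x\rangle\le3\Gamma+2\eta$. By monotonicity, $D\ge0$.

Draw $k_1,\dots,k_m$ independently and uniformly from $\{1,\dots,n\}$. At a fixed point of $\Omega$, let $S$ be the sum of the $m$ largest numbers $|g_k|$. Then $H_n^2\le S^2+n(S/m)^2=2S^2$. With probability at least $1/2$ the sample meets these $m$ indices, and the first one met is uniformly distributed among them. So $\mathbb E\max_j|g_{k_j}|\ge S/(2m)$. Integration over $\Omega$ gives
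$$\Gamma\le\frac4m\,\mathbb E\big\|\max_j|g_{k_j}|\big\|.$$

Apply Lemma 3.7 to $x_{k_1},\dots,x_{k_m}$. The first term on its right side has expectation $(1-1/m)D$. Hence
$$6\Gamma\le D+c_0\omega(1/J)\le3\Gamma+2\eta+c_0\omega(1/J).$$
By (7) and (21), $\operatorname{gap}(\bar x)\le c_0\omega(1/J)+4\eta$. Since $\eta$ is arbitrary and $J$ is at least an absolute multiple of $\ln N$, the upper bound follows. The space $\mathcal C(\Omega)$ is not reflexive, so Theorem 3.1(ii) supplies the matching Hölder lower bound. □

## 4. Conclusion

Bregman methods for the VIP are commonly studied in $p$-uniformly convex spaces. For Lipschitz or Hölder continuous monotone operators on the unit ball, we have shown that this setting is, up to renorming, necessary for any polynomial rate. The best available exponent of convexity determines the optimal exponent of convergence, and when it is attained, no inertial, linesearch or randomized method with bounded queries improves on Algorithm 3.1 by more than a constant factor. Outside superreflexive spaces, we have found the exact order only for Hölder operators with $\nu<1$ on $\mathcal C(\Omega)$. For Lipschitz operators on these spaces, the order lies between $(\ln N)^{-2}$ and $(\ln N)^{-1}$, and we leave its exact value open.
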